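\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Proof of the Approximation Guarantees for GSEMO under Partition Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Do and Neumann proved approximation guarantees for the evolutionary algorithm GSEMO on submodular functions and on monotone functions under partition matroid constraints. Like the related analyses, their proof follows a greedy recurrence through one cardinality level after another. We give a shorter, self-contained proof that has no levels. It follows a single number, the best value found so far among solutions that are good for their own size. The same argument yields both guarantees with the original constants. Separately, we show that the number of levels can be replaced by its logarithm in the run time bound for submodular functions.
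\end{abstract}

\section{Introduction}
Runtime analysis has shown that a simple multi-objective evolutionary algorithm, GSEMO, matches the guarantees of greedy algorithms on many subset selection problems. Do and Neumann~\cite{DN20} established such a result for partition matroid constraints. Consider $n$ elements divided into $k$ blocks whose capacities have sum $d$ and minimum $\bar d$. Their main theorem states that, for a non-negative submodular function $f$, GSEMO needs expected time $\mathcal{O}(d^2n/k)$ to find a feasible solution of value at least
\[
\bigl(1-e^{-\bar d/d}\bigr)\bigl[f(OPT)-(\bar d-1)\epsilon_{d+\bar d}\bigr],
\]
where $\epsilon_{d+\bar d}$ measures how far $f$ is from being monotone. The purpose of this paper is to simplify the proof of this theorem.

\subsection{Related work}
Results of this kind rest on an observation of Nemhauser, Wolsey and Fisher~\cite{NWF}: some element of an optimal solution closes a fixed fraction of the remaining gap. Friedrich and Neumann~\cite{FN} applied it to GSEMO under a cardinality constraint, and Qian et al.~\cite{QYZ,QYTYZ} relaxed the assumptions of submodularity and monotonicity. These proofs keep a level counter, the largest $j$ for which the population contains a solution of size at most $j$ that meets the guarantee of $j$ greedy steps. They show that the counter cannot fall, and verify the closed form of the greedy recurrence to show that it rises. The leanest version we know, as in~\cite{QYTYZ}, uses a fixed target value and adds up waiting times. For partition matroids, \cite{DN20} and its sequel~\cite{DN21} use error terms that vary with the level, together with the additive drift theorem. Induction over levels remains the method in recent work~\cite{WN}.

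We borrow a different viewpoint from covering problems. The set cover analysis of Friedrich et al.~\cite{FHHNW} follows the best coverage among solutions that are cheap for what they cover. Crawford~\cite{C19} does the same for submodular cover, and our ``good'' solutions are the unit-cost form of her cost-effective solutions. She builds this notion into a special algorithm that sorts solutions into bins. Bian et al.~\cite{BFQY} use a related quantity as a surrogate objective.

Faster bounds are known when the guarantee or the algorithm is changed. For monotone submodular functions and a cardinality bound $d$, Crawford~\cite{C21} obtains the ratio $(1-\delta)(1-1/e)$ in expectation after $\mathcal{O}(nd\log(1/\delta))$ iterations. Neumann and Witt~\cite{NW} obtain $1-1/e$ with high probability in $\mathcal{O}(nd\log n)$ iterations by modifying parent selection.

\subsection{Our contribution}
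We prove the main theorem of~\cite{DN20} at full strength (Theorem~\ref{thm:sub}), without using any outside result. The proof rests on two remarks. Ordinary Pareto dominance preserves goodness, so the covering viewpoint applies to GSEMO as it stands. Moreover, a good solution that misses the desired bound is automatically small enough to be extended feasibly, so its size need not be tracked.

A running minimum then takes the place of the level counter, and no recurrence has to be verified. The level-dependent error terms, the dummy elements and the drift theorem of~\cite{DN20} are also gone, and the guarantee for monotone functions (Theorem~\ref{thm:mono}) needs no second analysis of the algorithm. We retain the averaging step of~\cite{NWF} and the standard facts about the population, and prove them below.

Theorem~\ref{thm:fast} is a supplement on which these proofs do not depend. It improves the run time in Theorem~\ref{thm:sub} to $\mathcal{O}(nd(1+\log\bar d))$ for the same algorithm and the same guarantee. We are not aware of an earlier proof of this bound, even for $k=1$.

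Section~\ref{sec:prelim} describes the problem and the algorithm. Section~\ref{sec:approx} contains the short proof, and Section~\ref{sec:fast} the improved run time.

\section{Preliminaries}
\label{sec:prelim}
The setting is that of~\cite{DN20}. We write $X+v$ for $X\cup\{v\}$.

\subsection{Problem definition}
A set $V$ of $n$ elements is partitioned into blocks $B_1,\dots,B_k$ with integer capacities $1\le d_i\le|B_i|$. A solution $X\subseteq V$ is \emph{feasible} if $|X\cap B_i|\le d_i$ for all $i$. Given $f:2^V\to\mathbb{R}_{\ge0}$, let $OPT$ be a feasible solution of maximum value. Put $d=\sum_id_i$ and $\bar d=\min_id_i\le d/k$. Feasible solutions have at most $d$ elements, and all solutions with at most $\bar d$ elements are feasible.

\begin{definition}
The function $f$ is submodular if $f(X+v)-f(X)\ge f(Y+v)-f(Y)$ whenever $X\subseteq Y$ and $v\notin Y$. It is monotone if $f(X)\le f(Y)$ whenever $X\subseteq Y$.
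\end{definition}

\begin{definition}
For $j\ge1$, the monotonicity approximation term of $f$ is
\[
\epsilon_j=\max_{|X|<j,\ v\in V}\,[f(X\setminus\{v\})-f(X)]\ \ge 0.
\]
\end{definition}

\begin{definition}\label{def:gamma}
For $i,j\ge1$, the submodularity ratio of a monotone function $f$ is
\[
\gamma_{i,j}=\min_{|X|<i,\ |L|\le j,\ X\cap L=\emptyset}\frac{\sum_{v\in L}[f(X+v)-f(X)]}{f(X\cup L)-f(X)}.
\]
Pairs with denominator zero are omitted, and $\gamma_{i,j}=1$ if no pair remains.
\end{definition}

\subsection{Algorithm description}
Let $f_1(X)=f(X)$ for feasible $X$, and $f_1(X)=-\infty$ otherwise. A solution $Y$ \emph{dominates} $X$ if $f_1(Y)\ge f_1(X)$ and $|Y|\le|X|$. It does so \emph{strictly} if one of these inequalities is strict.

GSEMO starts from the population $P=\{\emptyset\}$. An iteration picks a parent from $P$ uniformly at random and creates an offspring by flipping the membership of each element independently with probability $1/n$. If a member of $P$ strictly dominates the offspring, the offspring is discarded. Otherwise it enters $P$ and replaces all members that it dominates. The run time is the number of iterations until $P$ contains a solution of the required quality. We count $\emptyset$ as generated at the start, and use two standard facts.

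\begin{itemize}
\item[(F1)] \emph{Every solution generated so far is dominated by a member of $P$, and all members are feasible.} A solution is dropped only in favour of one that dominates it, and dominance is transitive. In particular $\emptyset$ stays in $P$, and it strictly dominates every infeasible offspring.
\item[(F2)] \emph{For $X\in P$ and $v\notin X$, the next offspring is $X+v$ with probability at least $p=1/(en(d+1))$.} Solutions of equal size are comparable, so $P$ holds at most one of each size $0,\dots,d$. Thus $X$ is picked with probability at least $1/(d+1)$, and $v$ alone is flipped with probability $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$.
\end{itemize}

\section{Approximation guarantees}
\label{sec:approx}
We fix a target value $A$ and call $g(X)=A-f(X)$ the \emph{gap} of $X$. The first lemma is the classical averaging step.

\begin{lemma}\label{lem:sub}
Let $f$ be submodular, $A=f(OPT)-(\bar d-1)\epsilon_{d+\bar d}$ and $q=e^{-1/d}$. If $|X|<\bar d$ and $g(X)>0$, then $g(X+v)\le q\,g(X)$ for some $v\notin X$.
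\end{lemma}
\begin{proof}
Add the elements of $X\setminus OPT$ to $OPT$ one at a time. There are at most $\bar d-1$ additions, and each loses at most $\epsilon_{d+\bar d}$, since all sets involved have fewer than $d+\bar d$ elements. Hence $f(X\cup OPT)\ge A$, and submodularity gives
\begin{equation}\label{eq:sum}
g(X)\le f(X\cup OPT)-f(X)\le\sum_{v\in OPT\setminus X}[g(X)-g(X+v)].
\end{equation}
One of the at most $d$ terms is at least $g(X)/d$, and $1-1/d\le q$.
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{DN20}}]\label{thm:sub}
Let $f$ be submodular. In expected time at most $e\bar dn(d+1)=\mathcal{O}(d^2n/k)$, GSEMO finds a feasible solution $X$ with
\[
f(X)\ge\bigl(1-e^{-\bar d/d}\bigr)\bigl[f(OPT)-(\bar d-1)\epsilon_{d+\bar d}\bigr].
\]
\end{theorem}
\begin{proof}
With $A$ and $q$ as in Lemma~\ref{lem:sub}, we want a gap of at most $q^{\bar d}A$. Assume $A>0$, since otherwise $\emptyset$ suffices. Call a feasible solution $X$ \emph{good} if
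\[
g(X)\le q^{|X|}A,
\]
and let $G$ be the least gap of a good solution generated so far. Initially $G=g(\emptyset)\le A$. A solution that dominates a good one has no larger gap and no larger size, so it is good too. By (F1), $G$ is therefore the gap of a good member $X$ of the current population.

As long as $G>q^{\bar d}A$, the goodness of $X$ forces $|X|<\bar d$. Lemma~\ref{lem:sub} then gives a feasible solution $X+v$ with gap at most $qG\le q^{|X|+1}A$, so $X+v$ is good. By (F2), whatever has happened before, the next iteration lowers $G$ to at most $qG$ with probability at least $p$. At most $\bar d$ such drops are needed, and the expected wait for each is at most $1/p=en(d+1)$.
\end{proof}

Submodularity entered only through Lemma~\ref{lem:sub}. For monotone functions, the same statement holds with other values of $A$ and $q$.

\begin{lemma}\label{lem:mono}
Let $f$ be monotone, $A=f(OPT)$ and $q=e^{-\gamma/d}$, where $\gamma=\gamma_{\bar d,d}$. If $|X|<\bar d$ and $g(X)>0$, then $g(X+v)\le q\,g(X)$ for some $v\notin X$.
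\end{lemma}
\begin{proof}
Monotonicity gives $f(X\cup OPT)-f(X)\ge g(X)>0$. By Definition~\ref{def:gamma} with $L=OPT\setminus X\neq\emptyset$, the sum in~\eqref{eq:sum} is at least $\gamma g(X)$. One of its terms is at least $\gamma g(X)/d$, and $1-\gamma/d\le q$.
\end{proof}

\begin{theorem}[{\cite[Theorem 2]{DN20}}]\label{thm:mono}
Let $f$ be monotone. In expected time at most $e\bar dn(d+1)=\mathcal{O}(d^2n/k)$, GSEMO finds a feasible solution $X$ with
\[
f(X)\ge\bigl(1-e^{-\gamma_{\bar d,d}\,\bar d/d}\bigr)f(OPT).
\]
\end{theorem}
\begin{proof}
Read the proof of Theorem~\ref{thm:sub} with Lemma~\ref{lem:mono} in place of Lemma~\ref{lem:sub}.
\end{proof}

This completes the proofs of both theorems of~\cite{DN20}.

\section{Improved run time}
\label{sec:fast}
The argument above waits for one particular element. As in~\cite{C21}, we can gain time by giving credit to every element of $OPT$. To do so without loss in the ratio, we score a solution by the rate at which its gap still has to shrink, and let the margin between this rate and the available one grow geometrically.

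\begin{theorem}\label{thm:fast}
The expected time in Theorem~\ref{thm:sub} is at most $en(d+1)(3+\log_2\bar d)$.
\end{theorem}
\begin{proof}
Take $A$ and $q$ from Lemma~\ref{lem:sub}, put $\theta=q^{\bar d}A$, and let $\tau$ be the first time at which a member of $P$ has gap at most $\theta$. We may assume that $\tau>0$, which implies $A>0$. By Theorem~\ref{thm:sub}, we may also assume that $\bar d\ge2$. Let
\[
a=-\ln\Bigl(1-\frac1d\Bigr)\ge\frac1d+\frac1{2d^2},\qquad \lambda=\ln\Bigl(1+\frac d{\bar d}\Bigr)\ge\ln2.
\]
Call $X$ \emph{open} if $|X|<\bar d$ and $g(X)>\theta$. The required rate and the margin of an open solution are
\[
\rho(X)=\frac{\ln(g(X)/\theta)}{\bar d-|X|}>0,\qquad z(X)=a-\rho(X).
\]
For $t<\tau$, let $Z_t$ be the largest margin of an open solution generated by time $t$. Since $\emptyset$ is open and $\rho(\emptyset)\le1/d$, we have $0<a-1/d\le Z_t<a$. Before time $\tau$, a member of $P$ that dominates an open solution is itself open and has no smaller margin. By (F1), $Z_t$ is therefore attained in $P$.

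Put $D_t=\lambda+\ln(a/Z_t)$ for $t<\tau$, and $D_t=0$ for $t\ge\tau$. This sequence is non-negative and never increases. We claim that, given any history with $t<\tau$, its expected decrease in the next iteration is at least $p\lambda$.

Let $X\in P$ attain $Z_t$, let $b=\bar d-|X|$, and let $v$ range over $OPT\setminus X$. If some $g(X+v)\le\theta$, then by (F2) the sequence falls from $D_t\ge\lambda$ to $0$ with probability at least $p$, as claimed. This covers the case $b=1$: there $\rho(X)\le1/d$ means $q\,g(X)\le\theta$, and the proof of Lemma~\ref{lem:sub} supplies such a $v$.

Otherwise $b\ge2$ and every $X+v$ is open. Put $y_v=\ln(g(X)/g(X+v))$, so that~\eqref{eq:sum} reads $\sum_v(1-e^{-y_v})\ge1$. Padding the $y_v$ with zeros to $d$ numbers and applying Jensen's inequality gives $\sum_vy_v\ge da$. Since $\rho(X+v)=(b\rho(X)-y_v)/(b-1)$,
\[
\sum_v[z(X+v)-z(X)]=\sum_v\frac{y_v-\rho(X)}{b-1}\ge\frac{d\,(a-\rho(X))}{b-1}\ge\frac d{\bar d}\,Z_t.
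\]
Thus the numbers $u_v=\max\{0,\,z(X+v)/Z_t-1\}$ sum to at least $d/\bar d$. Generating $X+v$ lowers $D_t$ by $\ln(1+u_v)$. These events are disjoint, so by (F2) the expected decrease is at least
\[
p\sum_v\ln(1+u_v)\ge p\ln\Bigl(1+\sum_vu_v\Bigr)\ge p\lambda,
\]
which proves the claim.

Summing over the first $m$ iterations gives $p\lambda\,\mathbb{E}[\min\{\tau,m\}]\le D_0$ for every $m$, so $\mathbb{E}[\tau]\le D_0/(p\lambda)$. Finally,
\[
\frac a{Z_0}\le\frac{a}{a-1/d}\le2d+1\le2\bar d\Bigl(1+\frac d{\bar d}\Bigr).
\]
Hence $D_0\le2\lambda+\ln(2\bar d)\le\lambda(3+\log_2\bar d)$.
\end{proof}

\section{Conclusion}
Both guarantees of Do and Neumann follow from one averaging step and one running minimum, the least gap of a solution that is good for its size. Goodness survives dominance and leaves room for another element until the guarantee is met, so no cardinality levels are needed. Scoring solutions by their required rate also lowers the expected time for submodular functions to $\mathcal{O}(nd(1+\log\bar d))$. We do not know whether the logarithmic factor is necessary.

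\end{document}
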